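# Every Denoiser Faces the √d Barrier: The Complexity of Proximal Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler calls a denoiser repeatedly. With the usual mean-squared-error denoiser, about $\sqrt d$ calls are unavoidable in dimension $d$. Proximal diffusion models use a maximum-a-posteriori denoiser instead, so that each call solves a global nonconvex problem. We prove that, in the worst case, neither this nor any other change of loss removes the barrier. A sampler may choose a new coordinatewise corruption and a new loss at every call, and receive Bayes estimates of any inverse-polynomial relative accuracy. It still needs $\Omega(\sqrt{d/\log d})$ calls, which matches score-based samplers up to logarithms. For proximal maps, the barrier also holds with exact proximal steps on a uniformly accurate density model. Finally, we determine the dimension dependence of the proximal sampler ProxDM on general data. It needs $\Omega(d/\log d)$ steps even with exact proximal maps, and $\widetilde O(d)$ steps suffice with learned ones.

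## 1 Introduction

The cost of drawing a sample from a diffusion model is governed by the number of network evaluations. When the network estimates the score, the worst case is now well understood. Xun and Price (2026) showed that $\widetilde\Omega(\sqrt d)$ evaluations are necessary. Wang and Zhang (2026) attained this order for sufficiently accurate scores.

These results concern one statistic of the posterior, its mean. A network can be trained to return others. Fang, Díaz, Buchanan and Sulam (2025) discretize the reverse process implicitly, which replaces the score by the proximal operator of the log-density. Their sampler, ProxDM, does well with few steps in experiments. They prove convergence assuming exact proximal maps and bounds on second and third derivatives, and leave open the treatment of learned maps and weaker regularity.

There is a concrete reason to hope that such an oracle beats the score. The hard instances for scores are large random codebooks, on which a sampler cannot find even one codeword. A proximal map with a large step finds one in a single call. This suggests a general question.

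> **Can a different denoiser make diffusion sampling faster in the worst case?**

We give a negative answer. It covers proximal maps, proximal matching, robust losses, and every corruption that acts independently on the coordinates. The main tool is a *decoy*: a fixed measure which, given a tiny weight, places a noticeable atom in every posterior. Adding it barely changes the distribution to be sampled, but it captures the output of any mode-seeking denoiser.

We then study ProxDM itself. Without smoothness assumptions its step complexity is $\widetilde\Theta(d)$, the same as for the explicit sampler. Earlier work is discussed after the statements in Section 4.

## 2 Background

**Score-based sampling.** Let $Z\sim\mu$ be a data point in $\mathbb R^d$, and let $G$ be an independent standard Gaussian. Write $p_t$ for the law, or density, of $Z+\sqrt t\,G$. The task is to sample from $p_{t_0}$ for a given $t_0$. The Ornstein–Uhlenbeck formulation differs from this one by a rescaling. By Tweedie's formula,
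$$\mathbb E[Z\mid Z+\sqrt t\,G=y]=y+t\nabla\ln p_t(y),$$
so the score is equivalent to the Bayes denoiser for the squared loss.

**Proximal operators.** For a step $\lambda>0$, let
$$P_{t,\lambda}(y)\in\arg\max_x\Big\{\ln p_t(x)-\frac{|x-y|^2}{2\lambda}\Big\}.$$
The maximum is global, and ties are broken by any measurable rule. A step of ProxDM adds Gaussian noise and then applies such a map. In practice the map is learned by proximal matching (Fang, Buchanan and Sulam, 2024), from inputs with law $p_{t+\lambda}$.

## 3 Sampling with general denoisers

### 3.1 From proximal maps to Bayes denoisers

Put $s=t+\lambda$ and $\beta=\lambda/(ts)=1/t-1/s$. For $x=(ty+\lambda v)/s$, completing the square gives
$$\frac{|x-z|^2}{2t}+\frac{|x-y|^2}{2\lambda}=\frac{|y-z|^2}{2s}+\frac\beta2|v-z|^2.\tag{1}$$
Therefore
$$P_{t,\lambda}(y)=\frac ts\,y+\frac\lambda s\,D_{t,\lambda}(y),\qquad D_{t,\lambda}(y)\in\arg\max_v\ \mathbb E\big[e^{-\beta|v-Z|^2/2}\,\big|\,Z+\sqrt s\,G=y\big].\tag{2}$$
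We write $D_{t,0}$ for the posterior mean. Scores and proximal maps are thus Bayes denoisers for two different losses.

We now allow general losses and corruptions. For the lower bound it suffices to consider data in $\{\pm1\}^d$.

A *coordinatewise channel* turns $z$ into an observation $Y$ with independent coordinates, where the law of $Y_i$ depends only on $i$ and $z_i$. Examples include Gaussian noise, independent heavy-tailed noise, masking and random flips, with a separate schedule for each coordinate.

Fix $A\ge1$. A loss $\ell:\mathcal A\times\{\pm1\}^d\to[0,1]$ is *admissible* if:

- $\mathcal A$ is a compact subset of $[-1,1]^k$ for some $k\le d^A$;
- each $\ell(\cdot,z)$ is $e^{d^A}$-Lipschitz;
- $\min_a\ell(a,z)=0$ for every $z$.

The first two conditions say that polynomially many bits describe an answer. The third says that a perfect reconstruction costs nothing.

A *denoising oracle* receives a channel, an observation and an admissible loss, and returns $a\in\mathcal A$. It is *$\eta$-accurate for $\mu$* if the following holds for every channel. With probability at least $1-\eta$ over the observation $Y$ of $Z\sim\mu$, the answer for every admissible loss satisfies
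$$\mathbb E[1-\ell(a,Z)\mid Y]\ \ge\ (1-\eta)\max_{a'}\mathbb E[1-\ell(a',Z)\mid Y].\tag{3}$$

The guarantee is multiplicative, so it remains demanding when the maximum is exponentially small. For the loss $|a-z|^2/(4d)$, it puts $a$ within $2\sqrt{d\eta}$ of the posterior mean. For the loss $1-e^{-\beta|a-z|^2/2}$, it puts the proximal objective within $-\ln(1-\eta)$ of its global maximum.

### 3.2 Noisy chains

Standard SDE samplers have the form
$$Y_{j+1}=a_jY_j+b_jD_{t_j,\lambda_j}(Y_j)+\sigma_j\xi_j,\qquad j=1,\dots,N,\tag{4}$$
with independent standard Gaussians $\xi_j$ and output $Y_{N+1}$. The scalar coefficients, the levels $t_j\ge t_0$, the steps $\lambda_j\ge0$ and the law of $Y_1$ are fixed in advance. We require $|b_N|\le1$, and $\sigma_j>0$ for $j<N$. The *gain* of the chain is
$$B=\sum_{j<N}b_j^2/\sigma_j^2.$$

Our upper bound concerns the variance-exploding form of ProxDM on a geometric grid, stopped after a noise injection.

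> **Algorithm 1 (ProxDM on a geometric grid).**
>
> **Input:** levels $t_k=t_0(1+\alpha)^k$ for $-1\le k\le N$, steps $h_k=t_k-t_{k-1}$, and estimates $\widehat P_k$ of $P_{t_{k-1},h_k}$.
>
> Draw $Y_N\sim\mathcal N(0,t_NI)$.
>
> For $k=N,\dots,1$, set $Y_{k-1}=\widehat P_k(Y_k)+\sqrt{h_{k-1}}\,\xi_k$.
>
> **Return** $Y_0$.

**Remarks.** With exact proximal maps, step $k$ of Algorithm 1 contributes $1/t_{k-1}-1/t_k$ to the gain, so $B\le1/t_0$. The same holds on any grid for DDPM with the posterior variance (Ho et al., 2020). The backward and hybrid Ornstein–Uhlenbeck versions of ProxDM on a uniform grid also have $B=O(1)$; see Appendix B.3.

## 4 Complexity theory

We state the results informally here. Formal statements and proofs are in Appendix B. The lower bounds hold for data in $[-2,2]^d$ and the target $p_2$. A sampler *fails* if its total variation error is at least $0.99$.

**Theorem 1 (Informal).** *Every sampler that makes at most $c_A\sqrt{d/\ln d}$ adaptive calls fails for some target and some $d^{-A}$-accurate denoising oracle.*

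The oracle in Theorem 1 may answer badly on observations that are unlikely under the data, as a trained network may. For proximal maps we can rule this out.

**Theorem 2 (Informal).** *Let $0<\omega\le1$. Suppose a sampler has exact values, gradients and proximal maps of a model $\ln\widehat p_t$, at all points, noise levels and step sizes. Suppose the model has log-density error at most $\omega$ and score error at most $\omega\sqrt d/t$ everywhere, and integrated mean-squared score error at most $\omega\ln d$. Then $\Omega(\omega d/\ln d)$ calls are needed.*

Taking $\omega=E/\sqrt d$, a *uniform* score error $E$ forces $\widetilde\Omega(E\sqrt d)$ calls. Taking $\omega=E^2/\ln d$, an $L^2$ score error $E$ forces $\widetilde\Omega(E^2d)$ calls.

**Theorem 3 (Informal).**

(**Lower bound**) *With exact scores and exact proximal maps, every chain (4) with $NB\le cd/\ln d$ fails for some target.*

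(**Upper bound**) *Suppose only that $M_2=\mathbb E|Z|^2<\infty$. Let $T=\ln(t_N/t_0)\ge1$ and $N\ge8dT$. Let $\varepsilon_k^2$ be the mean-squared error of $\widehat P_k$ on its training distribution. Then the output of Algorithm 1 satisfies*
$$\mathrm{KL}\big(p_{t_0}\,\|\,\mathrm{law}(Y_0)\big)\lesssim\frac{M_2}{t_N}+\frac{dT^2}{N}+\sum_{k=1}^N\frac{\varepsilon_k^2}{h_{k-1}}.$$

**Corollary 1.** *With exact proximal maps and fixed total variation accuracy below $0.99$, the worst-case step complexity of Algorithm 1 for data in $[-2,2]^d$ and $t_0=2$ is $\widetilde\Theta(d)$.*

In the residual parametrization of Fang et al. (2025), each term $\varepsilon_k^2/h_{k-1}$ is $1+\alpha$ times the mean-squared error of the network. At a fixed network error, the bound therefore grows with $N$. This is consistent with the deterioration they report at 1000 steps.

**Comparison with earlier work.** Wang and Zhang (2026) consider data in $[-R,R]^d$, smoothed with variance $\gamma^2$, where $R>2\gamma$ is fixed. This class contains our hard targets. For KL error $\delta^2$ and weighted $L^2$ score error $E\le c\delta$, with $\delta\le0.1$ and both tolerances at least inverse polynomial, they show that the minimax number of score evaluations is $\widetilde\Theta(\sqrt d+d(E/\delta)^2)$. See also arXiv:2612.31494. Their upper bound shows that Theorem 1 is tight up to logarithms and is attained by the squared loss. Their lower bound already gives the $E^2d$ dependence for scores alone. Theorem 2 shows that exact proximal maps of the model do not remove it.

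The lower bounds of Xun and Price (2026) and Kou and Wang (2026) also concern score oracles, as does that of Chen and Wang (2026) for uniform discrete diffusion. For DDPM with exact scores, Jiao et al. (2025) prove a lower bound of order $\sqrt d$. Theorem 3 gives order $d/\ln d$, which nearly matches the upper bound of Benton et al. (2024).

Several ingredients are borrowed:

- The codebook of hidden size, and the comparison with a reference run, come from Xun and Price (2026).
- The estimate for large codebooks is a form of soft covering (Han and Verdú, 1993).
- The decoy is built from $\varepsilon$-nets (Haussler and Welzl, 1987). Yoshida et al. (2024) observed, for language models, that a small low-entropy contamination can capture the mode. We need one measure that serves every posterior at once.
- The upper bound follows the telescoping argument of Benton et al. (2024). The new step is to compare the global proximal point with the posterior mean.

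## 5 Conclusions and limitations

In the worst case, the squared loss is already optimal among denoising losses, up to logarithms. Implicit and explicit discretizations of the reverse SDE both need nearly $d$ steps. A polynomial advantage for proximal samplers must therefore come from structure in the data.

One case remains open: unrestricted samplers with *exact* proximal maps of the *true* densities. Theorems 1 and 2 allow small errors, and Theorem 3 restricts the sampler. Theorem 1 does not cover corruptions that couple the coordinates, or networks that learn a transport map, such as consistency models. Our results are worst-case statements and do not conflict with gains observed on images.

## References

- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
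- Z. Fang, S. Buchanan, J. Sulam. What's in a prior? Learned proximal networks for inverse problems. ICLR, 2024.
- Z. Fang, M. Díaz, S. Buchanan, J. Sulam. Beyond scores: proximal diffusion models. arXiv:2507.08956, 2025.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
- D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom., 1987.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
- Y. Jiao, Y. Zhou, G. Li. Optimal convergence analysis of DDPM for general distributions. Preprint, 2025.
- Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- *Settling the query complexity of diffusion model sampling.* arXiv:2612.31494, 2026.
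- S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- D. Yoshida, K. Goyal, K. Gimpel. MAP's not dead yet: uncovering true language model modes by conditioning away degeneracy. ACL, 2024.

## Appendix A. Notation

**Constants.** The letters $c,C$ denote positive absolute constants that may change from line to line. In the lower bounds, $d$ is sufficiently large.

**Measures.** We write $\nu(f)=\int f\,d\nu$, and $\nu_t$ for the density of $\nu*\mathcal N(0,tI)$. The uniform measure on a hypercube is $u$, with the dimension clear from context.

**Likelihoods.** For a product distribution $\pi$ on $\{\pm1\}^n$, put $L=\pi/u$ and $I=\pi(\log_2L)$. Under $\pi$, the variables $-\ln\pi_i(z_i)$ are independent and nonnegative, and $\mathbb E\,\pi_i(z_i)^{-1/2}\le\sqrt2$. They are thus uniformly subexponential, and Bernstein's inequality gives
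$$\mathrm{Var}_\pi(\log_2L)\le Cn,\qquad \pi\big(|\log_2L-I|>w\big)\le2e^{-c\min(w^2/n,\,w)}.\tag{5}$$

**Codebooks.** A codebook of level $\kappa$ consists of $2^\kappa$ independent uniform points of $\{\pm1\}^n$. Its empirical measure is $\nu^\kappa$. Levels range over $1,\dots,K$, where $K=\lfloor n/400\rfloor$. For a set $\mathcal C$ of codewords, let
$$\mathcal T=\{x\in\mathbb R^n:\ |x|\le2\sqrt n\ \text{ and }\ \langle x,z\rangle\ge n/2\text{ for some }z\in\mathcal C\}.$$

## Appendix B. Formal statements and proofs

The three lower bounds share a plan. We draw a random codebook and compare the actual run of the sampler with a reference run whose relevant queries are independent of the codebook. We show that the two runs are close. The output then misses $\mathcal T$, which carries almost all the mass of the target. All lemmas are proved in Appendix C.

**Lemma 1 (Decoy).** *There is a probability measure $q$ on $\{\pm1\}^n$ such that, for every product distribution $\pi$,*
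$$\max_z q(z)L(z)\ge\frac1{16n^4}.$$

**Lemma 2 (Missing the codebook).** *For $z\in\mathcal C$ and $t\in[0,2]$, the point $z+\sqrt t\,G$ lies in $\mathcal T$ with probability $1-o(1)$. If $\mathcal C$ consists of at most $2^{K+1}$ uniform points and $X$ is independent of $\mathcal C$, then $\mathrm{dist}(X,\mathcal T)>\sqrt n/4$ with probability $1-o(1)$.*

### B.1 All denoisers

**Theorem 4.** *For every $A\ge1$ there is $c_A>0$ such that the following holds for large $d$. For every randomized sampler making at most $c_A\sqrt{d/\ln d}$ adaptive calls, there are a measure $\mu$ on $\{\pm1\}^d$ and a $d^{-A}$-accurate denoising oracle for which the output $\widehat X$ satisfies*
$$\mathrm{TV}(\mathrm{law}(\widehat X),p_t)\ge0.99,\qquad W_1(\mathrm{law}(\widehat X),p_t)\ge\sqrt d/5\qquad\text{for all }t\in[0,2].$$

*Proof.* Take $n=d$, $\eta=d^{-A}$ and $\delta=\eta/2$. Draw $\kappa$ uniformly from $\{1,\dots,K\}$, let $\nu=\nu^\kappa$, and set
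$$\mu=(1-\delta)\nu+\delta q,\qquad \mu^0=(1-\delta)u+\delta q.$$

Under the prior $u$, an observation through a coordinatewise channel has a product posterior $\pi$. Under $\mu$, its posterior is proportional to $L\mu$. So we may regard a query as a pair $(\pi,\ell)$. Write $k_a=1-\ell(a,\cdot)$. Condition (3) reads
$$\mu(Lk_a)\ge(1-\eta)\max_{a'}\mu(Lk_{a'}).$$

*The oracle.* Fix a maximizer $a^0=a^0(\pi,\ell)$ of $\mu^0(Lk_a)$. It does not depend on the codebook. The oracle returns $a^0$ if $a^0$ satisfies (3) or if $\nu(L)\le\eta/2$. Otherwise it returns an exact maximizer for $\mu$.

For any channel, $\nu(L)$ is the likelihood ratio between the laws of $Y$ under $\nu$ and under $u$. Hence the event $\nu(L)\le\eta/2$ has probability at most $\eta/2$ when $Z\sim\nu$, and at most $\eta$ when $Z\sim\mu$. So the oracle is $\eta$-accurate for every codebook.

*A fixed query.* Put $\zeta=d^{-4A-10}$. By (5), there is $w=C_A\sqrt{d\ln d}$ such that $\pi(|\log_2L-I|>w)\le\zeta$. The probability that $|\kappa-I|<2w$ is at most $(4w+1)/K$. We condition on a level outside this window and consider two cases.

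**Case 1: $\kappa\le I-2w$.** Since $u(L)=1$, some codeword has $L\ge2^{I-w}$ with probability at most $2^{-w}$. The contribution of the other codewords to $\nu(L)$ has mean $\pi(L<2^{I-w})\le\zeta$. So $\nu(L)\le\eta/2$, except with probability $2^{-w}+2\zeta/\eta$.

**Case 2: $\kappa\ge I+2w$.** Let $L'=L\,\mathbf 1\{L\le2^{I+w}\}$. Then $u(L-L')\le\zeta$. By Markov's inequality, $\nu(L-L')\le\sqrt\zeta$, except with probability $\sqrt\zeta$.

For a fixed function $k$ with values in $[0,1]$, the variable $L'k$ has range and variance at most $2^{I+w}$ under $u$. Bernstein's inequality gives
$$\Pr\big(|\nu(L'k)-u(L'k)|>\zeta\big)\le2\exp(-\zeta^22^w/3).$$
By admissibility, the family $\{k_a\}$ has a $\zeta$-net of size at most $\exp(d^{2A+1})$ in the supremum norm. Since $2^w$ is superpolynomial, we can take a union bound over this net and the constant function $1$. Except with probability $2\sqrt\zeta$,
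$$\sup_a|\nu(Lk_a)-u(Lk_a)|\le C\sqrt\zeta=Cd^{-2A-5}.$$
On this event $a^0$ maximizes $\mu(Lk_a)$ up to an additive error $2Cd^{-2A-5}$.

Choose $z$ as in Lemma 1, and an action with $\ell(a,z)=0$. This shows that
$$\max_a\mu(Lk_a)\ge\delta\,q(z)L(z)\ge d^{-A-4}/32.$$
The additive error is at most $\eta$ times this quantity. So $a^0$ satisfies (3).

*Conclusion.* A fixed query is answered by $a^0$, except with probability $C_A'\sqrt{\ln d/d}$. Run the sampler with the answers $a^0$, using the same internal randomness as in the actual run. The queries and the output of this reference run are independent of the codebook. For small $c_A$, a union bound shows that the two runs coincide with probability at least $0.999$.

By Lemma 2, there is a codebook for which $\mathrm{dist}(\widehat X,\mathcal T)>\sqrt d/4$ with probability at least $0.998$. On the other hand, $p_t(\mathcal T)=1-o(1)$. This gives the total variation bound. Testing against the 1-Lipschitz function $\min\{\mathrm{dist}(\cdot,\mathcal T),\sqrt d/4\}$ gives the Wasserstein bound. ∎

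### B.2 Exact proximal maps of a uniformly accurate model

The next two theorems use a common instance. It contains codebooks of all levels, and a second block of coordinates on which the decoy wins every large proximal step.

Let $n=\lfloor d/(C_0\ln d)\rfloor$ for a large constant $C_0$, and let $m=d-n$. Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^m$. Let $\nu=K^{-1}\sum_{\kappa=1}^K\nu^\kappa$, with independent codebooks in dimension $n$. Let $q^+$ be the equal mixture of the decoy in dimension $m$ and the uniform measure on $\{\pm2\}^m$. With $\delta=10^{-3}$, set
$$\mu=(1-2\delta)\,\nu\otimes u+\delta\,u\otimes u+\delta\,u\otimes q^+.\tag{6}$$
Take $\mathcal C$ to be the union of the codebooks. By Lemma 2, $p_2(\mathcal T\times\mathbb R^m)\ge0.997$.

For $\theta\in\mathbb R^n$, put
$$L_\theta(z)=\frac{e^{\langle\theta,z\rangle}}{\prod_i\cosh\theta_i},\qquad\rho(\theta)=\nu(L_\theta).$$
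Then $\mathbb E\rho(\theta)=1$ and $|\nabla_\theta L_\theta|\le2\sqrt n\,L_\theta$. For a function $r\ge0$, define
$$p^r_t(x)=u_t(x')\Big[\big((1-2\delta)\,r(x'/t)+\delta\big)u_t(x'')+\delta\,q^+_t(x'')\Big].$$
The true density is $p_t=p^\rho_t$. The next lemma says that, near a fixed point, $\rho$ is close to a function that does not depend on the codebooks.

**Lemma 3 (Fixed points see little).** *There is a deterministic smooth function $\bar\rho:\mathbb R^n\to[0,1]$, with $|\nabla\bar\rho|\le C/\sqrt n$, such that*
$$\Delta(\theta_0):=\sup_{|\theta-\theta_0|\le3/\sqrt n}\Big\{|\rho(\theta)-\bar\rho(\theta)|+\frac{|\nabla\rho(\theta)-\nabla\bar\rho(\theta)|}{\sqrt n}\Big\}$$
*satisfies $\Pr(\Delta(\theta_0)>a)\le C/(na)$ for all $\theta_0$ and all $a>0$.*

A proximal query is global, so we must also locate its answer. Call $r$ *tame* if it is $C^1$, $0\le r\le\rho+1$, and $|\nabla r|\le2\sqrt n\,(r+\delta)$. Both $\rho$ and $\bar\rho$ are tame.

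For a query $(t,\lambda,y)$ with $t\ge2$, we have $\beta\le1/2$. Let $\theta^0$ be the unique solution of
$$\theta^0=y'/s+\beta\tanh\theta^0,$$
where $\tanh$ acts coordinatewise. It depends on neither the codebooks nor $y''$.

**Lemma 4 (Location of proximal points).** *Let $r$ be tame, and let $x$ be any maximizer of $\ln p_t^r(x)-|x-y|^2/(2\lambda)$. Put $\theta=x'/t$.*

*(a) If $\beta\le1/(4n)$, then $|\theta-\theta^0|\le\min\{n^{-1/2},\ 2\beta|\nabla r(\theta)|/\delta\}$.*

*(b) If $\beta>1/(4n)$ and $\rho(y'/s)\le d$, then $|\theta-\theta^0|\le\beta/d$.*

A *call to a model* $(\widehat p_t)_{t\ge2}$ returns one of two things. Given $(t,x)$, it returns $\widehat p_t(x)$ and $\nabla\ln\widehat p_t(x)$. Given $(t,\lambda,y)$, it returns the set of global maximizers of $\ln\widehat p_t(x)-|x-y|^2/(2\lambda)$.

**Theorem 5.** *Let $0<\omega\le1$. For every randomized sampler making at most $c\,\omega d/\ln d$ adaptive calls, there are a measure $\mu$ on $[-2,2]^d$ and smooth positive functions $\widehat p_t$ such that*
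$$\sup_x\Big|\ln\frac{\widehat p_t}{p_t}\Big|\le\omega,\qquad\sup_x\Big|\nabla\ln\frac{\widehat p_t}{p_t}\Big|\le\frac{\omega\sqrt d}{t}\quad(t\ge2),\qquad\int_2^\infty\mathbb E_{p_t}\Big|\nabla\ln\frac{\widehat p_t}{p_t}\Big|^2dt\le\omega\ln d,$$
*and the output has total variation distance at least $0.99$ from $p_2$.*

*Proof.* Use the instance (6). Let $\tau=c_1\omega$ for a small constant $c_1\le\delta/2$, and let $\mathcal G=\{\theta:\Delta(\theta)\le\tau\}$.

Choose a smooth $\sqrt n$-Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ within distance $1/\sqrt n$ of $\mathcal G$ and is supported within distance $2.9/\sqrt n$ of $\mathcal G$. A mollified function of the distance to $\mathcal G$ will do. Define
$$\widehat\rho=\rho+\chi\,(\bar\rho-\rho),\qquad\widehat p_t=p_t^{\widehat\rho}.$$

*Accuracy.* Both $|\widehat\rho-\rho|$ and $|\nabla(\widehat\rho-\rho)|/\sqrt n$ are at most $\min\{\tau,\Delta(\theta)\}$. They vanish outside the support of $\chi$. In particular $\widehat\rho$ is tame. We have
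$$\frac{\widehat p_t}{p_t}(x)=1+(1-2\delta)\,(\widehat\rho-\rho)(x'/t)\,\frac{u_t(x)}{p_t(x)}.$$
Here $u_t/p_t\le1/\delta$, and Tweedie's formula gives $|\nabla\ln(u_t/p_t)|\le3\sqrt d/t$. Hence
$$\Big|\ln\frac{\widehat p_t}{p_t}\Big|\le C\tau,\qquad\Big|\nabla\ln\frac{\widehat p_t}{p_t}\Big|\le\frac{C\sqrt d}{t}\min\{\tau,\Delta(x'/t)\}.$$
For small $c_1$, these are the two uniform bounds.

On the support of $\chi$ we have $\rho\le1+\tau$, so the marginal density of $x'$ under $p_t$ is at most $2u_t(x')$ there. Lemma 3 gives $\mathbb E\min\{\tau,\Delta(\theta)\}^2\le C\tau/n$ for each $\theta$. So the integrated error has expectation at most $C\tau d/n$ over the codebooks. For small $c_1$, this is at most $\frac13\omega\ln d$.

*A fixed query.* We compare $\widehat p_t$ with the reference model $p_t^{\bar\rho}$. A value or gradient query gets the same answer from both if $x'/t\in\mathcal G$.

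For a proximal query, suppose that $\theta^0\in\mathcal G$ and $\rho(y'/s)\le d$. By Lemma 4, all maximizers for either model lie in the set $\{x:|x'/t-\theta^0|\le n^{-1/2}\}$. The two models agree on this set, so they have exactly the same maximizers.

By Lemma 3 and Markov's inequality, a fixed query distinguishes the models with probability at most $C/(n\tau)+1/d$.

*Conclusion.* For small $c$, the actual and reference runs coincide with probability at least $0.999$. By Lemma 2, the output lies in $\mathcal T\times\mathbb R^m$ with probability at most $0.002$, on average over the codebooks. Two applications of Markov's inequality give codebooks for which this probability is at most $0.006$ and the integrated error is at most $\omega\ln d$. The target gives this set mass at least $0.997$. ∎

### B.3 Lower bound for noisy chains

**Theorem 6.** *Consider a chain (4) with $t_0=2$ and $NB\le cd/\ln d$. There is a measure $\mu$ on $[-2,2]^d$ such that, with the exact denoisers $D_{t,\lambda}$ of $\mu$, the output has total variation distance at least $0.99$ from $p_2$.*

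*Proof.* Use the instance (6). For a query $(t,\lambda,y)$, let $D'$ be the first block of $D_{t,\lambda}(y)$, and put $E=|D'-\tanh\theta^0|$. Note that $E\le2\sqrt n$.

For $\lambda>0$, formula (2) gives $\theta=y'/s+\beta D'$, so $E=|\theta-\theta^0|/\beta$. If $\beta\le1/(4n)$, Lemma 4(a) and the bound on $\nabla\bar\rho$ give
$$E\le C\big(\sqrt n\,\Delta(\theta^0)+n^{-1/2}\big).$$
The same holds for $\lambda=0$, since Tweedie's formula then gives $E\le|\nabla\rho(\theta^0)|/\delta$. If $\beta>1/(4n)$, then $E\le1/d$ unless $\rho(y'/s)>d$.

These bounds are uniform in $y''$. Thus, whenever $y'$ is independent of the codebooks, Lemma 3 yields
$$\Pr(E>a)\le\frac{C}{a\sqrt n}\qquad\text{for all }a>0.\tag{7}$$

Define a reference chain by replacing $D'$ with $\tanh\theta^0$ at each step, and leaving the second block of the denoiser unchanged. Its first block evolves independently of the codebooks.

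Let $E_j$ be the value of $E$ at step $j$, and let $B_j=b_j^2/\sigma_j^2$. Under the reference chain, (7) and the Cauchy–Schwarz inequality give
$$S:=\mathbb E\sum_{j<N}\min\{1,B_jE_j^2\}\le C\sum_{j<N}\sqrt{B_j/n}\le C\sqrt{NB/n}.$$

Let $\epsilon=10^{-6}$. Define a third chain that follows the true rule until the first $j<N$ with $\sum_{i\le j}B_iE_i^2>\epsilon$, and follows the reference rule from that step on.

Fix the codebooks. By the chain rule, the law of $(Y_1,\dots,Y_N)$ under the third chain is within KL divergence $\epsilon/2$ of the reference law. By Pinsker's inequality, it is within total variation $\sqrt\epsilon/2$. The third chain agrees with the true chain unless it switches. On average over the codebooks, a switch has probability at most $S/\epsilon+\sqrt\epsilon/2$.

So the true and reference laws of $(Y_1,\dots,Y_N)$ are at average distance at most $\sqrt\epsilon+S/\epsilon$. For small $c$, this is at most $0.002$.

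Finally, apply the true last step to the reference chain. By (7), $E_N\le\sqrt n/4$, except with probability $C/n$. Since $|b_N|\le1$, the first block of the output is then within $\sqrt n/4$ of a point independent of the codebooks. By Lemma 2, the true output lies in $\mathcal T\times\mathbb R^m$ with average probability at most $0.003$. Some choice of codebooks does no better than this average. ∎

**The Ornstein–Uhlenbeck versions.** Started from $p_2$, the Ornstein–Uhlenbeck process at time $\tau$ has the law of $e^{-\tau}(Z+\sqrt t\,G)$ with $t=e^{2\tau}+1$. Its proximal map with step $\lambda'$ is $y\mapsto e^{-\tau}P_{t,e^{2\tau}\lambda'}(e^\tau y)$. By (2), the coefficient of the denoiser is at most $e^{-\tau}\min\{1,\lambda'\}$.

On a uniform grid of spacing $h\le1/2$, both versions of ProxDM use $\lambda'\le4h$. After an iterate $X$, the next query is a multiple of $X+\sqrt{2h}\,\xi$ or of $(1+h)X+\sqrt{2h}\,\xi$. So both have the form (4), with $B\le Ch\sum_{k\ge0}e^{-2kh}\le C$.

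### B.4 Upper bound with learned proximal maps

Let $\mathsf e(t)$ be the minimum mean-squared error in estimating $Z$ from $Z+\sqrt t\,G$. It is nondecreasing, and $\mathsf e(t)\le td$.

**Lemma 5 (Proximal point versus posterior mean).** *If $\mathbb E|Z|^2<\infty$ and $\alpha=\lambda/t\le1/(4d)$, then*
$$\beta\,\mathbb E_{p_s}|D_{t,\lambda}-D_{s,0}|^2\le C\beta\big(\mathsf e(s)-\mathsf e(t)\big)+C\alpha^2.$$

**Theorem 7.** *Let $M_2=\mathbb E|Z|^2<\infty$, $t_0>0$, $T=\ln(t_N/t_0)\ge1$ and $N\ge8dT$. Put $\varepsilon_k^2=\mathbb E_{p_{t_k}}|\widehat P_k-P_{t_{k-1},h_k}|^2$. Then Algorithm 1 satisfies*
$$\mathrm{KL}\big(p_{t_0}\,\|\,\mathrm{law}(Y_0)\big)\le\frac{M_2}{2t_N}+\frac{CdT^2}{N}+\sum_{k=1}^N\frac{\varepsilon_k^2}{h_{k-1}}.$$

*Proof.* We have $\alpha=e^{T/N}-1\le2T/N\le1/(4d)$. Let $V_k=Z+W_{t_k}$ for an independent Brownian motion $W$, and put $\beta_k=1/t_{k-1}-1/t_k=\alpha/t_k$. We compare the Markov chains $(V_N,\dots,V_0)$ and $(Y_N,\dots,Y_0)$. By convexity, their initial laws are within KL divergence $M_2/(2t_N)$.

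Given $Z$ and $V_k$, the point $V_{k-1}$ is Gaussian, with mean $(t_{k-1}V_k+h_kZ)/t_k$ and covariance $(h_kt_{k-1}/t_k)I$. On a geometric grid this covariance equals $h_{k-1}I$, which is what the algorithm uses.

Let $\bar V_k=\mathbb E[V_{k-1}\mid V_k]$. The expected KL divergence between the two transition kernels is then
$$\frac{\beta_k}2\mathsf e(t_k)-\mathrm I(Z;V_{k-1}\mid V_k)+\frac{\mathbb E|\widehat P_k(V_k)-\bar V_k|^2}{2h_{k-1}}.$$

The formula of Guo, Shamai and Verdú (2005) states that $\frac{d}{d\gamma}\mathrm I(Z;\sqrt\gamma Z+G)=\frac12\mathsf e(1/\gamma)$. So the conditional mutual information is at least $\frac12\beta_k\mathsf e(t_{k-1})$. By (2), the last term is at most
$$\frac{\varepsilon_k^2}{h_{k-1}}+\beta_k\,\mathbb E_{p_{t_k}}|D_{t_{k-1},h_k}-D_{t_k,0}|^2.$$
By Lemma 5, step $k$ therefore contributes at most
$$C\beta_k\big(\mathsf e(t_k)-\mathsf e(t_{k-1})\big)+C\alpha^2+\varepsilon_k^2/h_{k-1}.$$

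Since $\beta_k-\beta_{k+1}\le\alpha^2/t_k$, summation by parts gives
$$\sum_{k=1}^N\beta_k\big(\mathsf e(t_k)-\mathsf e(t_{k-1})\big)\le\alpha d+N\alpha^2d\le\frac{6dT^2}{N}.$$
The chain rule and data processing complete the proof. ∎

## Appendix C. Proofs of auxiliary lemmata

### C.1 Proof of Lemma 1

By the Sauer–Shelah lemma, halfspaces cut out at most $(2^n+1)^{n+1}\le e^{3n^2}$ subsets of $\{\pm1\}^n$. A sample of $4n^22^j$ uniform points misses a given set of density at least $2^{-j}$ with probability at most $e^{-4n^2}$.

So, for each $0\le j\le n$, there is a set $S_j$ of at most $4n^22^j$ points that meets every halfspace of density at least $2^{-j}$. Let $q$ be the average of the uniform measures on $S_0,\dots,S_n$.

By continuity we may assume that $\pi$ is strictly positive. Then $\ln\pi$ is affine, and its superlevel sets are halfspaces. Sort the values of $\pi$ as $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$. Since $1\le\sum_{l=0}^n2^l\pi_{(2^l)}$, some $l$ has $\pi_{(2^l)}\ge2^{-l}/(n+1)$.

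The halfspace $\{\pi\ge\pi_{(2^l)}\}$ has density at least $2^{l-n}$, so it contains a point $z\in S_{n-l}$. For this point,
$$q(z)L(z)\ge\frac{2^{l-n}}{4n^2(n+1)}\cdot\frac{2^{n-l}}{n+1}\ge\frac1{16n^4}.\qquad∎$$

### C.2 Proof of Lemma 2

The quantities $|z+\sqrt t\,G|^2$ and $\langle z+\sqrt t\,G,z\rangle$ have means $(1+t)n\le3n$ and $n$, and variances $O(n)$. Chebyshev's inequality gives the first claim.

If $\mathrm{dist}(x,\mathcal T)\le\sqrt n/4$, then $|x|\le3\sqrt n$ and $\langle x,z\rangle\ge n/4$ for some codeword $z$. For fixed $x$, Hoeffding's inequality bounds the probability of this by $2^{K+1}e^{-n/288}\le2e^{-n/600}$. ∎

### C.3 Proof of Lemma 3

Let $\psi:\mathbb R\to[0,1]$ be smooth, $1/K$-Lipschitz, and within $2/K$ of the function $b\mapsto K^{-1}\#\{1\le\kappa\le K:\kappa\ge b\}$. Define
$$\bar\rho(\theta)=u\big(L_\theta\,\psi(\log_2L_\theta)\big).$$
With $\pi=L_\theta u$,
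$$\nabla\bar\rho=\mathrm{Cov}_\pi\big(z,\psi(\log_2L_\theta)\big)+\frac{1}{\ln2}\,u\big(\psi'(\log_2L_\theta)\nabla L_\theta\big).$$
The covariance matrix of $\pi$ is at most the identity. By (5), the first term has norm at most $C\sqrt n/K$. So does the second. This proves the gradient bound.

Fix $\theta_0$ and $a\ge1/K$, and write $L=L_{\theta_0}$. Call a point $z$ *heavy at level $\kappa$* if $L(z)>aK2^\kappa$. The expected number of codewords that are heavy at their own level is
$$u\Big(\sum_\kappa2^\kappa\,\mathbf 1\{2^\kappa<L/(aK)\}\Big)\le\frac2{aK}.$$
Let $\rho_{\rm light}$ be $\rho$ with the heavy codewords omitted. We bound its bias and its fluctuation on the ball $|\theta-\theta_0|\le3/\sqrt n$.

*Bias.* We have $\mathbb E\rho_{\rm light}(\theta)=u(L_\theta f)$, where $f(z)$ is the fraction of levels at which $z$ is not heavy. On the ball, $|\ln L_\theta-\ln L|\le6$. Hence
$$|f-\psi(\log_2L_\theta)|\le\frac{11+\log_2(aK)}{K}\le12a.$$
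It follows that $|\mathbb E\rho_{\rm light}-\bar\rho|\le12a$ and $|\nabla(\mathbb E\rho_{\rm light}-\bar\rho)|\le Ca\sqrt n$ on the ball.

*Fluctuation.* Let $\Phi(v)=\bigoplus_{k\ge0}v^{\otimes k}/\sqrt{k!}$, a vector in a Hilbert space, so that $\langle\Phi(v),\Phi(v')\rangle=e^{\langle v,v'\rangle}$. Define
$$H=\sum_{\kappa=1}^K\frac1{K2^\kappa}\sum_{z}L(z)\,\Phi(z/\sqrt n),$$
where the inner sum runs over the codewords of level $\kappa$ that are not heavy. Then
$$(\rho_{\rm light}-\mathbb E\rho_{\rm light})(\theta_0+v)=\frac{\langle\Phi(\sqrt n\,v),\,H-\mathbb EH\rangle}{u(L\,e^{\langle v,\cdot\rangle})}.$$
For $|v|\le3/\sqrt n$, the vector $\Phi(\sqrt n\,v)$ has norm at most $C$, and its derivatives in unit directions have norm at most $C\sqrt n$. The denominator lies in $[e^{-3},e^3]$ and has gradient at most $e^3\sqrt n$. So, on the whole ball, the fluctuation is at most $C\|H-\mathbb EH\|$ and its gradient is at most $C\sqrt n\,\|H-\mathbb EH\|$.

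The codewords are independent, and $\|\Phi(z/\sqrt n)\|^2=e$. Therefore
$$\mathbb E\|H-\mathbb EH\|^2\le\frac e{K^2}\,u\Big(L^2\sum_\kappa2^{-\kappa}\,\mathbf 1\{2^\kappa\ge L/(aK)\}\Big)\le\frac{2ea}{K}.$$
By Chebyshev's inequality, $\|H-\mathbb EH\|\le a$, except with probability $2e/(aK)$.

Altogether, $\Pr(\Delta(\theta_0)>Ca)\le8/(aK)$. This bound is trivial for $a<1/K$, so the lemma follows. ∎

### C.4 Proof of Lemma 4

**Part (a).** The first-order condition in $x'$ is
$$\theta=y'/s+\beta(\tanh\theta+g),$$
where $g$ is the gradient in $\theta$ of the logarithm of the bracket in the definition of $p_t^r$. Since $r$ is tame,
$$|g|\le\frac{(1-2\delta)|\nabla r(\theta)|}{(1-2\delta)r(\theta)+\delta}\le\min\Big\{2\sqrt n,\ \frac{|\nabla r(\theta)|}\delta\Big\}.$$
The map $\beta\tanh$ is $\frac12$-Lipschitz, so $|\theta-\theta^0|\le2\beta|g|$. This gives both bounds.

**Part (b).** For a measure $\sigma$, define
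$$\mathsf F_\sigma(y)=\int e^{-|y-z|^2/(2s)}\,\sigma(dz),\qquad\mathsf M_\sigma(y)=\max_v\int e^{-\beta|v-z|^2/2-|y-z|^2/(2s)}\,\sigma(dz).$$
Then $\mathsf M_\sigma\le\mathsf F_\sigma$, and both quantities factor over product measures. We first show that, for every $y''\in\mathbb R^m$,
$$\mathsf M_{q^+}(y'')\ge\frac{e^{c\beta m}}{32m^4}\,\mathsf M_u(y'').\tag{8}$$
Put $\vartheta=y''/s$. We consider two cases.

**Case 1: at least half the coordinates have $|\vartheta_i|\le4$.** In each such coordinate, both signs have posterior probability at least $c$ under the prior $u$. One of them is at distance at least $1$ from $v_i$. So this coordinate contributes a factor at most $1-c(1-e^{-\beta/2})$ to $\mathsf M_u/\mathsf F_u$. Hence $\mathsf M_u\le e^{-c\beta m}\mathsf F_u$.

Taking $v$ to be the atom given by Lemma 1 shows that $\mathsf M_{q^+}\ge\mathsf F_u/(32m^4)$. This gives (8).

**Case 2: more than half the coordinates have $|\vartheta_i|>4$.** Keep only the component of $q^+$ on $\{\pm2\}^m$, and take $v=0$. Then
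$$\frac{\mathsf M_{q^+}}{\mathsf F_u}\ge\frac12\,e^{-(2\beta+3/(2s))m}\prod_i\frac{\cosh2\vartheta_i}{\cosh\vartheta_i}.$$
We have $2\beta+3/(2s)\le2/t\le1$. Each ratio in the product is at least $1$, and at least $e^3$ when $|\vartheta_i|>4$. So the right side is at least $\frac12e^{m/2}$, which gives (8) again.

Now split $(2\pi t)^{d/2}p_t^r(x)\,e^{-|x-y|^2/(2\lambda)}$ into the term $J_1(x)$ containing $q^+$ and the remainder $J_2(x)$. By (1),
$$\max J_1=\delta\,\mathsf M_u(y')\,\mathsf M_{q^+}(y'').$$
Since $r\le\rho+1$ and $\rho(x'/t)u_t(x')=\nu_t(x')$,
$$\max J_2\le\big(\mathsf F_\nu(y')+2\mathsf F_u(y')\big)\mathsf M_u(y'')=\big(\rho(y'/s)+2\big)\,\mathsf F_u(y')\,\mathsf M_u(y'').$$
Taking $v=0$ gives $\mathsf F_u(y')\le e^{\beta n/2}\mathsf M_u(y')$. Together with (8),
$$\frac{\max J_2}{\max J_1}\le\frac{32(d+2)m^4}{\delta}\,e^{-\beta(cm-n/2)}\le d^{-10}.$$
The last step uses $\beta>1/(4n)$ and holds once $C_0$ is large.

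So every maximizer of $J_1+J_2$ satisfies $J_1(x)\ge(1-d^{-10})\max J_1$. The function $J_1$ is a product of a function of $x'$ and a function of $x''$. Hence the logarithm of its first factor is within $2d^{-10}$ of its maximum. Up to a constant, that logarithm is
$$\sum_i\ln\cosh\theta_i-\frac{|\theta-y'/s|^2}{2\beta}.$$
This function is $1/(2\beta)$-strongly concave and is maximized at $\theta^0$. Therefore
$$|\theta-\theta^0|^2\le8\beta d^{-10}\le32n\beta^2d^{-10}\le\beta^2/d^2.\qquad∎$$

### C.5 Proof of Lemma 5

Let $Y=Z+\sqrt s\,G$, $D=D_{t,\lambda}(Y)$ and $\bar Z=D_{s,0}(Y)$. Let $\Sigma$ be the posterior covariance of $Z$, and note that $\beta s=\alpha$. Define
$$\Lambda=4\ln\mathbb E\big[e^{|G|^2/4}\mid Y\big],\qquad k=e^{-\beta|D-Z|^2/2}.$$
By Jensen's inequality, $|\bar Z-Y|^2+\mathrm{tr}\,\Sigma=s\,\mathbb E[|G|^2\mid Y]\le s\Lambda$. By Markov's inequality,
$$\Pr(\Lambda>w)\le2^{d/2}e^{-w/4}\le e^{-w/8}\qquad\text{for }w\ge4d.$$

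Comparing the maximizer in (2) with $v=Y$ gives $\mathbb E[k\mid Y]\ge e^{-\alpha\Lambda/2}$. By first-order optimality, $D$ is the mean of the posterior reweighted by $k$. The reweighted law has density at most $e^{\alpha\Lambda/2}$ with respect to the posterior. Applying Jensen's inequality under this law,
$$\frac{|D-Y|^2}{4s}\le\frac{\alpha\Lambda}2+\frac\Lambda4,\qquad\text{so}\qquad|D-Y|^2\le2s\Lambda.$$
Thus $\beta|D-\bar Z|^2\le6\alpha\Lambda$. The event $\{\alpha\Lambda>1\}$ therefore contributes at most $Ce^{-1/(8\alpha)}\le C\alpha^2$ to the expectation.

Now suppose that $\alpha\Lambda\le1$. Put $\Gamma=\beta\|\Sigma\|_{\rm op}$, which is then at most $1$, and put $U=\mathrm{Var}(|G|^2\mid Y)$. Since $D-\bar Z=\mathrm{Cov}(Z,k\mid Y)/\mathbb E[k\mid Y]$,
$$|D-\bar Z|^2\le e\,\|\Sigma\|_{\rm op}\mathrm{Var}(k\mid Y)\le\beta^2\|\Sigma\|_{\rm op}\mathrm{Var}\big(|Z-D|^2\mid Y\big).$$
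Expand $|Z-D|^2=s|G|^2+2\langle Z-Y,Y-D\rangle+|Y-D|^2$. Its conditional variance is at most $2s^2U+16\|\Sigma\|_{\rm op}\,s/\alpha$. Hence
$$\beta|D-\bar Z|^2\le C\,\Gamma(\alpha^2U+\Gamma)\le C(\Gamma^2+\alpha^4U^2).$$
We have $\mathbb EU^2\le\mathbb E(|G|^2-d)^4\le Cd^2$, so the second term contributes at most $C\alpha^2$.

For the first term, note that lowering the noise from $s$ to $t$ is equivalent to receiving an extra observation $\sqrt\beta Z+G'$, with $G'$ an independent standard Gaussian. Given $Y$, the best affine estimator from this observation lowers the mean-squared error by $\mathrm{tr}[\beta\Sigma^2(I+\beta\Sigma)^{-1}]$. The posterior mean does at least as well. Therefore
$$\beta\big(\mathsf e(s)-\mathsf e(t)\big)\ge\mathbb E\,\frac{\Gamma^2}{1+\Gamma}\ge\frac12\,\mathbb E\big[\Gamma^2\,\mathbf 1\{\alpha\Lambda\le1\}\big].$$
Combining these estimates proves the lemma. ∎
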